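\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A Direct Stability Proof for Event-triggered Port-Hamiltonian Systems with Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the matrix-inequality criterion of Aranda-Escol\'astico, Colombo, Guinaldo and Visioli for two port-Hamiltonian systems coupled through a delayed, periodic event-triggered channel. The proof evaluates the inequality at one vector and integrates it once. Local asymptotic stability follows under the original assumption that the Hamiltonian is positive definite near an isolated critical point. Global asymptotic stability follows if the inequality holds for all current and sampled states, the critical point is unique, and the Hamiltonian is radially unbounded. The original global statement omits the last two conditions, and we show by examples that it is false without either of them.
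\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} port-Hamiltonian model describes a physical system through its stored energy, its dissipation and the ports through which it exchanges power \cite{vdS}. When two such systems are coupled without loss, their total energy cannot increase. A communication network destroys this property, since the signal received at one port is an outdated copy of the signal sent from the other.

For delayed couplings, stability criteria were obtained from Lyapunov--Krasovskii functionals in \cite{KP,Aoues,Schiffer}. Recent work on passivity under constant delays uses functionals of the same kind \cite{EG1,EG2}. Periodic event-triggered control \cite{Heemels,Yue} adds a second source of error, because a sample is discarded unless it differs enough from the last one sent. Aranda-Escol\'astico, Colombo, Guinaldo and Visioli \cite{ACGV} treated both effects together. Their main result \cite[Theorem~1]{ACGV} deduces asymptotic stability from a matrix inequality $\Xi\prec0$. Its proof constructs a functional with a double integral, bounds its derivative with the Wirtinger-based inequality \cite{SG} and the S-procedure, and concludes with a comparison lemma and the Lyapunov--Krasovskii theorem. We know of no other proof.

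In this paper, the same criterion is proved with the Cauchy--Schwarz inequality and one exchange of integrals. No functional is constructed and no stability theorem is invoked. A single estimate gives both the local and the global conclusion. The local statement is proved as it stands in \cite{ACGV}. The global statement cannot be, because it is false as printed. We prove it after adding uniqueness of the critical point and radial unboundedness, two conditions that the original argument also needs (Remark~\ref{rem:global}). If the input matrix of the sampled system is not constant, Remark~\ref{rem:G} specifies the states at which $\Xi\prec0$ is required.

The ideas behind the proof have precedents. Bounding the delay error in $L^2$ by the derivative is the basis of the input--output approach of Kao and Lincoln \cite{KL} and Fridman and Shaked \cite{FS}. Pfifer and Seiler \cite{PS} combine such bounds with dissipation inequalities for nonlinear systems. Zhang, He, Jiang and Wu \cite{ZHJW} showed that the Wirtinger-based inequality gains nothing over Jensen's for a simple functional, and our test vector exploits this. The convergence step is a standard variant of Barbalat's lemma. Our contribution is to combine these ideas into a direct proof. This requires a form of the $L^2$ bound that keeps its constant for arbitrary continuous initial data.

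Section~II sets up the closed loop. Section~III contains the theorem and its proof. Section~IV gives the counterexamples, and Section~V concludes.

\section{Port-Hamiltonian Systems and Problem Formulation}

\subsection{Port-Hamiltonian systems}

For $i=1,2$, let $\Sigma_i$ be the system
\begin{align*}
\dot x_i&=\big(J_i(x_i)-R_i(x_i)\big)\nabla H_i(x_i)+G_i(x_i)u_i,\\
y_i&=G_i(x_i)^\top\nabla H_i(x_i),
\end{align*}
with $x_i\in\mathbb R^{n_i}$ and $u_i,y_i\in\mathbb R^m$. The matrices $J_i=-J_i^\top$, $R_i\succeq0$ and $G_i$ are continuous in $x_i$, and $H_i$ is of class $C^2$. Put $\xi=(x_1,x_2)$ and $\cH(\xi)=H_1(x_1)+H_2(x_2)$. We write $|a|$ for the Euclidean norm and $|a|_Q^2=a^\top Qa$.

\subsection{Problem description: the event-triggered loop}

Fix $h,\sigma,\tau_M>0$ and $\Omega\succ0$. The output $y_1$ is sampled at the times $\ell h$. If $\hat y$ is the last value sent, the new sample is sent when
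\[
|\hat y-y_1(\ell h)|_\Omega^2\ge\sigma|y_1(\ell h)|_\Omega^2 .
\]
Let $\hat y_\ell$ be the last value sent once this decision has been made, and let $e_\ell=\hat y_\ell-y_1(\ell h)$. Either $e_\ell=0$ or the test has failed. In both cases $|e_\ell|_\Omega^2\le\sigma|y_1(\ell h)|_\Omega^2$.

The decision takes effect at time $s_\ell=\ell h+\tau(\ell h)$, where $0\le\tau\le\tau_M$. As in \cite{ACGV}, these times are taken to be in order. On $[s_\ell,s_{\ell+1})$ the inputs are $u_1=-y_2$ and $u_2=\hat y_\ell$. On this interval set $\delta(t)=t-\ell h$ and $e(t)=e_\ell$. Then
\[
0\le\delta(t)\le d:=h+\tau_M ,
\]
where $d$ is the constant called $\delta_M$ in \cite{ACGV}. With
\[
z(t)=\nabla\cH(\xi(t)),\qquad w(t)=z(t-\delta(t)),
\]
the closed loop satisfies
\begin{equation}\label{eq:loop}
\dot\xi=Az+A_dw+A_ee,\qquad |e|_\Omega^2\le\sigma|\cG w|_\Omega^2,
\end{equation}
where $\cG=[\,G_1^\top\ \ 0\,]$, $A_d=A_e\cG$ and
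\[
A=\begin{bmatrix}J_1-R_1&-G_1G_2^\top\\0&J_2-R_2\end{bmatrix},\qquad
A_e=\begin{bmatrix}0\\G_2\end{bmatrix}.
\]

\begin{remark}\label{rem:G}
The matrices $A$ and $A_e$ are evaluated at the current state $\xi(t)$, and $\cG$ at the sampled state $\xi(t-\delta(t))$. A condition is said to hold \emph{on $K$} if it holds whenever both states lie in $K$. In \cite{ACGV}, the sampled output is written with $G_1$ evaluated at the current state. The proof below applies unchanged to \eqref{eq:loop} with that convention, and the conditions then involve $\xi(t)$ alone. The two conventions agree when $G_1$ is constant, and they always give the same local criterion.
\end{remark}

A solution starts from a continuous function $\phi$ on $[-d,0]$, with norm $\|\phi\|=\max|\phi|$. It is locally absolutely continuous for $t\ge0$ and satisfies both relations in \eqref{eq:loop} almost everywhere. Between consecutive times $s_\ell$ it solves an ordinary differential equation, so a maximal solution that stays bounded exists for all $t\ge0$. Stability is understood with respect to $\|\phi\|$.

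Assumptions 1 and 2 of \cite{ACGV} amount to the following.

\begin{assumption}\label{as}
$\cH(0)=0$ and $\nabla\cH(0)=0$. For all $\xi\ne0$ near the origin, $\cH(\xi)>0$ and $\nabla\cH(\xi)\neq0$.
\end{assumption}

\textbf{Problem statement}: Under Assumption~\ref{as}, deduce asymptotic stability of \eqref{eq:loop} directly from the matrix inequality of \cite{ACGV}.

\section{The Design Criterion and Its Proof}

One technical result is needed. For $\mu=0$ it is the bound of Kao and Lincoln \cite{KL}.

\begin{lemma}\label{lem}
Let $Q\succ0$. Let $z$ be continuous on $[-d,T]$ and absolutely continuous on $[0,T]$, with $\dot z\in L^2(0,T)$. Let $w(t)=z(t-\delta(t))$, with $\delta$ measurable and $0\le\delta\le d$. Put $\mu=\max_{-d\le\theta\le0}|z(0)-z(\theta)|_Q$. Then
\[
\int_0^T|z-w|_Q^2\,dt\le d^2\int_0^T|\dot z|_Q^2\,dt+3d\mu^2 .
\]
\end{lemma}

\begin{proof}
Let $f=|\dot z|_Q$ on $[0,T]$ and $f=0$ elsewhere. For $0\le t\le T$ we have $|z-w|_Q\le\int_{t-d}^tf+\mu\mathbf 1_{t<d}$. Squaring and using Cauchy--Schwarz,
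\[
|z-w|_Q^2\le\min(t,d)\int_{t-d}^t\!f^2+\mathbf 1_{t<d}\Big(2\mu\int_0^t\!f+\mu^2\Big).
\]
Integrate the right side over $t\ge0$ and exchange the integrals. With $\rho(s)=\max(d-s,0)$ we have $\int_s^{s+d}\min(t,d)\,dt=d^2-\rho(s)^2/2$, so the result is
\[
d^2\int_0^Tf^2+\int_0^d\Big(\mu^2+2\mu\rho f-\tfrac12\rho^2f^2\Big).
\]
The last integrand equals $3\mu^2-\frac12(\rho f-2\mu)^2\le3\mu^2$.
\end{proof}

Given $P,Q\succ0$, let $S=\nabla^2\cH$ at the current state, $N=\frac12I+PS$ and $Z=d^2SQS$. The matrix of \cite[Theorem~1]{ACGV} is the symmetric matrix
\[
\Xi=\begin{bmatrix}\Xi_{11}&\star&\star&\star\\ \Xi_{21}&\Xi_{22}&\star&\star\\6Q&6Q&-12Q&\star\\ \Xi_{41}&\Xi_{42}&0&\Xi_{44}\end{bmatrix},
\]
where
\begin{align*}
\Xi_{11}&=NA+A^\top N^\top+A^\top ZA-4Q,\\
\Xi_{21}&=A_d^\top(N^\top+ZA)-2Q,\\
\Xi_{22}&=A_d^\top ZA_d-4Q+\sigma\cG^\top\Omega\cG,\\
\Xi_{41}&=A_e^\top(N^\top+ZA),\\
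\Xi_{42}&=A_e^\top ZA_d,\qquad \Xi_{44}=A_e^\top ZA_e-\Omega .
\end{align*}
Equivalently, for $\psi=(a,b,g,e)$ and $v=Aa+A_db+A_ee$,
\begin{equation}\label{eq:form}
\begin{aligned}
\psi^\top\Xi\psi={}&a^\top v+2a^\top PSv+d^2|Sv|_Q^2\\
&-|a-b|_Q^2-3|a+b-2g|_Q^2\\
&+\sigma|\cG b|_\Omega^2-|e|_\Omega^2 .
\end{aligned}
\end{equation}
Indeed, the second line produces the multiples of $Q$ displayed in $\Xi$, and the other two lines produce the remaining terms. Following \cite{ACGV}, we use the function
\[
W(\xi)=\cH(\xi)+|\nabla\cH(\xi)|_P^2 .
\]

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold, and let $P,Q,\Omega\succ0$.

(a) If $\Xi\prec0$ at the origin, and hence by continuity near it, then the origin of \eqref{eq:loop} is asymptotically stable.

(b) Suppose that $\Xi\prec0$ on all of $\mathbb R^{n_1+n_2}$, that $\nabla\cH$ vanishes only at the origin, and that $W(\xi)\to\infty$ as $|\xi|\to\infty$ (as happens if $\cH$ is radially unbounded). Then the origin is globally asymptotically stable.
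\end{theorem}

\begin{proof}
Let $K=\{|\xi|\le r\}$ be any ball on which $\Xi\prec0$ and which contains no critical point of $\cH$ other than $0$. By compactness, there is $c>0$ such that $\psi^\top\Xi\psi\le-c(|a|^2+|Sv|^2)$ on $K$ for all $\psi$.

Along a solution that lies in $K$ on $[-d,T]$, take
\[
\psi=\big(z,\ w,\ \tfrac12(z+w),\ e\big)
\]
in \eqref{eq:form}. Then $v=\dot\xi$ and $Sv=\dot z$, so the first two terms add up to $\dot W$. The term containing $g$ vanishes, and the last line is nonnegative by \eqref{eq:loop}. Hence
\[
\dot W+c\big(|z|^2+|\dot z|^2\big)\le|z-w|_Q^2-d^2|\dot z|_Q^2 .
\]
Integrating and applying Lemma~\ref{lem} gives
\begin{equation}\label{eq:main}
W(\xi(T))+c\int_0^T\big(|z|^2+|\dot z|^2\big)\,dt\le E(\phi),
\end{equation}
where $E(\phi):=W(\phi(0))+3d\mu^2$ depends only on $\phi$.

Now suppose that
\begin{equation}\label{eq:trap}
\|\phi\|<r,\qquad E(\phi)<\min_{|\xi|=r}W(\xi).
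\end{equation}
By \eqref{eq:main}, there is no first time $T$ at which $|\xi(T)|=r$. So the solution stays inside $K$ for all $t\ge0$, and \eqref{eq:main} gives $z,\dot z\in L^2(0,\infty)$. Thus $|z|^2$ and its derivative $2z^\top\dot z$ are both integrable, which forces $z(t)\to0$. Every limit point of $\xi(t)$ is then a critical point in $K$, so $\xi(t)\to0$.

For (a), take $r$ arbitrarily small. The minimum in \eqref{eq:trap} is positive, and $E(\phi)\to0$ as $\|\phi\|\to0$, so \eqref{eq:trap} holds for all small $\phi$. For (b), given any $\phi$, condition \eqref{eq:trap} holds for all large $r$.
\end{proof}

\begin{remark}[Uniformity]
The Lyapunov--Krasovskii theorem yields \emph{uniform} asymptotic stability, and so does \eqref{eq:main}. No constant above depends on the initial time or on the delays, so stability is uniform.

Consider initial data with $\|\phi\|<r$ and $E(\phi)\le E_0<\min_{|\xi|=r}W$. This covers a small ball of initial data in (a), and any bounded set in (b). The integral in \eqref{eq:main} is at most $B=(E_0-\min_KW)/c$. Hence one of the $k$ intervals $[(j-1)d,jd]$, $1\le j\le k$, contributes at most $B/k$. On that interval $|z|^2$ has mean at most $B/(kd)$ and oscillation at most $B/k$, so $|z|^2\le(1+1/d)B/k$ throughout.

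Now $|\nabla\cH|$ has a positive lower bound on $K$ outside any neighborhood of $0$. So, for large $k$ independent of the solution, $\xi$ is as small as we please on that whole interval. Restarting at its right end and using stability, we get $|\xi(t)|<\varepsilon$ for all $t\ge kd$, with $k$ depending only on $\varepsilon$, $r$ and $E_0$.
\end{remark}

\begin{remark}[Comparison of the proofs]
The double integral in the functional of \cite{ACGV} plays the role of Lemma~\ref{lem}. It contains the derivative of the past trajectory, so it is not controlled by $\|\phi\|$; see \cite{LS} on this general issue. Here the past enters only through $3d\mu^2$.

Identity \eqref{eq:form} also explains why the Wirtinger-based inequality is not needed. The variable $g$ occurs in a single negative square. So $\Xi\prec0$ is equivalent to negative definiteness in $(a,b,e)$ of the form with that square deleted, in agreement with \cite{ZHJW}.
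\end{remark}

\begin{remark}[The global hypotheses]\label{rem:global}
In \cite{ACGV}, global stability is asserted whenever $\Xi\prec0$ everywhere. The Lyapunov--Krasovskii theorem used there needs a radially unbounded lower bound for the functional, and strict decrease away from the origin. On constant histories the functional equals $W$, and every critical point of $\cH$ is an equilibrium. That theorem can therefore give a global conclusion only under the two conditions added in (b).
\end{remark}

The polytopic and linear versions of the criterion in \cite{ACGV} follow at once.

\begin{corollary}
Let $J_i,R_i,G_i$ be constant, and let $P,Q,\Omega\succ0$.

(i) If $\Xi\prec0$ for $S=S_1,\dots,S_k$, then $\Xi\prec0$ wherever $\nabla^2\cH$ lies in the convex hull of these matrices.

(ii) If $\cH=\frac12\xi^\top M\xi$ with $M\succ0$, and $\Xi\prec0$ for $S=M$, then the origin is globally asymptotically stable.
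\end{corollary}

\begin{proof}
For fixed $\psi$, the right side of \eqref{eq:form} is convex in $S$, which gives (i). Part (ii) is a case of Theorem~\ref{thm}(b).
\end{proof}

\section{Counterexamples}

In this section we show that neither condition added in Theorem~\ref{thm}(b) can be dropped, for any choice of $h,\sigma,\tau_M$.

Take $J_i=0$, $R_i=I$, and any $\cH$ with $\|\nabla^2\cH\|\le L$ everywhere. Let $\Omega=I$ and $P=Q=pI$, where $p>0$ satisfies $p(2L+d^2L^2)\le\frac12$. If $G_1=0$ and $G_2=0$, then $v=-a$, and \eqref{eq:form} gives
\[
\psi^\top\Xi\psi\le-\tfrac12|a|^2-p|a-b|^2-3p|a+b-2g|^2-|e|^2 .
\]
The right side is a fixed negative definite form, so $\Xi\prec0$ everywhere. Since $S$ is bounded, this remains true for all sufficiently small constant $G_1,G_2$. In both examples, $x_2$ is scalar and $H_2=x_2^2/2$.

\begin{example}[A second critical point]
Let $x_1$ be scalar, let $G_1,G_2$ be small nonzero constants, and let
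\[
H_1=1-\cos x_1+x_1^2/20 .
\]
The Hessian is bounded, Assumption~\ref{as} holds, and $\cH$ is radially unbounded. However, $H_1'=\sin x_1+x_1/10$ is positive at $\pi$ and negative at $3\pi/2$, so it vanishes at some $x^*$ in between. Then $\xi\equiv(x^*,0)$, with $e\equiv0$, is a solution that does not tend to the origin.
\end{example}

\begin{example}[Escape to infinity]
Let $x_1=(\alpha,\beta)$, $G_1=0$, $G_2=0$ and
\[
H_1=1+\big(1-2\exp(-\beta^2)\big)\exp(-\alpha^4).
\]
This function has bounded Hessian, vanishes at the origin and is positive elsewhere. The dynamics $\dot x_1=-\nabla H_1$ read
\begin{align*}
\dot\alpha&=4\alpha^3\big(1-2\exp(-\beta^2)\big)\exp(-\alpha^4),\\
\dot\beta&=-4\beta\exp(-\beta^2)\exp(-\alpha^4).
\end{align*}
The origin is the only critical point, so the inequalities of Assumption~\ref{as} hold at every $\xi\neq0$. In the region $\alpha\ge1$, $\beta\ge2$ we have $\dot\alpha>0$, and
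\begin{align*}
\frac{d}{dt}\Big(\beta-\frac1\alpha\Big)=4\exp(-\alpha^4)\big[&\alpha\big(1-2\exp(-\beta^2)\big)\\
&-\beta\exp(-\beta^2)\big]>0,
\end{align*}
because the bracket is at least $1-4\exp(-4)$. The solution starting at $(1,3)$ therefore satisfies $\alpha\ge1$ and $\beta\ge2+1/\alpha$ for all $t\ge0$. It does not tend to the origin.
\end{example}

\section{Conclusions}

The criterion of \cite{ACGV} has been derived from the single estimate \eqref{eq:main}, obtained by testing the matrix inequality at one vector and integrating. Under Assumption~\ref{as}, this estimate gives uniform local asymptotic stability, and \eqref{eq:trap} describes an explicit set of initial data attracted to the origin. If the inequality holds everywhere, the same estimate gives global asymptotic stability provided that the critical point is unique and $W$ is radially unbounded. The examples show that neither proviso can be removed.

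\end{document}
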